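# Tight Bounds for Replicable Ridge Regression, Covariance Estimation and Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is $\rho$-replicable if two runs that share a seed, but not their data, disagree with probability at most $\rho$. Eaton et al. (2025) made reinforcement learning (RL) in $d$-dimensional linear Markov decision processes replicable using three components: a ridge regressor, an uncentered covariance estimator and an optimistic bonus. We determine the sample complexity of all three up to constant factors. Their $d^3$ for regression becomes $d$, and their $d^8/\varepsilon^2$ for covariance becomes $\min\{d^2/\varepsilon^2,d/\varepsilon^4\}$. A bonus of any functional form that is optimistic at each fixed point with probability $1-\eta$ costs $\Theta(Hk\min\{d,\log(1/\eta)\}/(\lambda\rho^2))$ episodes, for horizon $H$, regularizer $\lambda$ and effective dimension $k$. Optimism at all points therefore pays for the ambient dimension even when the data are nearly low-dimensional. We prove that optimistic value functions must pay for it too. Learning a policy need not: with finitely many actions, we give a replicable algorithm whose number of episodes does not depend on $d$.

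## 1 Introduction

Two runs of an RL algorithm in one environment can end with very different policies. Impagliazzo et al. [ILPS22] proposed a strict remedy, called replicability: once the seed is fixed, fresh data should almost never change the output. For tabular Markov decision processes (MDPs), the first replicable algorithms [EHKS23, KVYZ23] were soon followed by much cheaper ones and by lower bounds [HLYY25].

Eaton, Hussing, Kearns, Roth, Sengupta and Sorrell [EHK+25] extended replicability to linear MDPs. Their algorithm R-LSVI-UCB rounds a ridge estimate and a covariance estimate, and turns the latter into an upper confidence bonus. The resulting bounds are large, and they come without lower bounds. This leaves open how much of the cost is due to rounding, how much to the objects being estimated, and whether RL needs those objects.

We address these three questions. Our contributions are the following.

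1. We prove matching upper and lower bounds for replicable random design ridge regression and uncentered covariance estimation (Theorems 3.1 and 3.2).
2. We prove matching bounds for replicable exploration bonuses (Theorem 4.1). The lower bound covers arbitrary functions, not only quadratic forms.
3. We separate optimism from learning. On MDPs of effective dimension two, replicating an optimistic value function takes $\Omega(d)$ episodes (Theorem 4.2). A near-optimal policy can be replicated at a cost independent of $d$ (Theorem 4.3).

| Task | [EHK+25], omitting logarithms | Optimal, up to constants |
|---|---|---|
| Ridge regression | $\dfrac{d^3(B+Y)^2}{\lambda^2\varepsilon^2\rho^2}$ | $\dfrac{d\min\{Y^2,\ \lambda d(B+Y)^2\}}{\lambda^2\varepsilon^2\rho^2}$ |
| Uncentered covariance | $\dfrac{d^8}{\varepsilon^2\rho^2}$ | $\dfrac{d\min\{d,\ \varepsilon^{-2}\}}{\varepsilon^2\rho^2}$ |
| Exploration bonus | through covariance estimation | $\dfrac{Hk\min\{d,\ \log(1/\eta)\}}{\lambda\rho^2}$ |

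## 2 Preliminaries

We consider episodic MDPs with states $\mathcal S$, actions $\mathcal A$, horizon $H$, rewards $R_h\in[0,1]$, transitions $P_h$ and an unknown initial distribution $q$. The value of a policy is $V^\pi(q)$, and $V^*,Q_h^*$ are the optimal value functions. We assume that maxima over actions are attained and that all algorithms and functions are measurable.

**Notation:** We write $\|x\|_M^2=x^\top Mx$. The letters $c,C$ denote positive absolute constants that may change between uses. The standard Gaussian measure is $\gamma$. In one dimension it has distribution function $\Phi$ and density $\varphi$. The Hellinger distance is $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. It dominates the total variation distance $\mathrm{TV}$, and its square is subadditive over products.

Throughout, $d$ exceeds an absolute constant and $0<\rho\le1/10$. Sample budgets are fixed in advance, and an algorithm must succeed with probability $9/10$.

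### 2.1 Linear Markov decision processes

**Definition 2.1 (Linear MDP [JYWJ20]).** An MDP is linear, with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, if
$$R_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h\rangle$$
for unknown vectors $\theta_h$ and vector measures $\mu_h$. We assume $\|\phi\|\le1$ and $\|\theta_h\|,\|\mu_h(\mathcal S)\|\le\sqrt d$.

For a policy or mixture of policies $\pi$, let $\Sigma_h(\pi)=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$.

**Definition 2.2 (Effective dimension and scale).** Fix $\lambda\in(0,1]$. The effective dimension of a matrix $\Sigma\succeq0$ is $\operatorname{tr}(\Sigma(\Sigma+\lambda I)^{-1})$. An MDP has effective dimension at most $k$ if every $\Sigma_h(\pi)$ does. It has scale $B\ge1$ if $\|\theta_h+\int V\,d\mu_h\|\le BH$ for all $h$ and all $V:\mathcal S\to[0,H]$.

The setting of [JYWJ20, EHK+25] corresponds to $k=d$ and $B=2\sqrt d$. With kernel features, $k$ and $B$ can be far smaller.

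### 2.2 Replicability

**Definition 2.3 ([ILPS22]).** An algorithm is $\rho$-replicable on a class of instances if, on each instance, two runs with a common seed $r$ and independent data return different outputs with probability at most $\rho$.

Our upper bounds use correlated sampling.

**Lemma 2.1 ([AS19]).** There is a map $\mathrm{Samp}(P;r)$, defined for all densities $P$ on $\mathbb R^D$, such that $\mathrm{Samp}(P;r)\sim P$ and
$$\Pr_r[\mathrm{Samp}(P;r)\ne\mathrm{Samp}(P';r)]\le2\,\mathrm{TV}(P,P').$$

We apply it as in [BGH+23]. Suppose $\widehat P$ depends on the data, $P$ depends only on the instance, and $\mathbb E\,\mathrm{TV}(\widehat P,P)\le\rho/4$. Then $\mathrm{Samp}(\widehat P;r)$ equals the *ideal output* $\mathrm{Samp}(P;r)$ except with probability $\rho/2\le 1/20$. The algorithm is therefore $\rho$-replicable, and it suffices to show that the ideal output is correct with probability $19/20$.

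All our lower bounds use the next lemma. The link between replicability and isoperimetry is due to Hopkins et al. [HIK+24]. We need a version that assumes nothing about the form of the output.

**Lemma 2.2.** Let $(D_g)_{g\in\mathbb R^D}$ be distributions with $\mathrm{Hel}(D_g,D_{g'})\le\tau\|g-g'\|$. Suppose each possible output $y$ is assigned a set $\mathrm{Val}(y)\subseteq\mathbb R^D$ with $\gamma(\mathrm{Val}(y))\le e^{-\kappa}$, where $\kappa\ge8$. Consider an algorithm that draws $n$ samples and is $\rho$-replicable on every $D_g$. Suppose that, for $G\sim\gamma$, its output $y$ on $D_G$ satisfies $G\in\mathrm{Val}(y)$ with probability at least $3/4$. Then
$$n\ge\frac{\kappa}{(170\rho\tau)^2}.$$

*Proof.* Fix the seed, and let $p_y(g)$ be the probability of output $y$ under $D_g$. Each $p_y$ is $\tau\sqrt n$-Lipschitz. Define the cells $W_y=\{g:p_y(g)\ge3/4\}$, and let $Z$ be the complement of their union. On $Z$, two runs disagree with probability at least $1/4$, so $\mathbb E_r\gamma(Z)\le4\rho$.

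Put $s=1/(5\tau\sqrt n)$. On the $s$-neighborhood $W_y^s$ we have $p_y>1/2$. Hence these neighborhoods are disjoint, there are countably many nonempty cells, and $W_y^s\setminus W_y\subseteq Z$.

Call a cell small if its measure is at most $e^{-\kappa/2}$. There are at most $e^{\kappa/2}$ other cells, so their parts $W_y\cap\mathrm{Val}(y)$ have total measure at most $e^{-\kappa/2}<0.02$. Correctness gives $\mathbb E_r\sum_y\gamma(W_y\setminus\mathrm{Val}(y))\le\frac43\cdot\frac14$. The small cells therefore have expected total measure at least $1-0.4-0.02-\frac13>0.24$.

Let $t_0=\sqrt\kappa/2$ and $s'=\min\{s,t_0\}$. Since $\Phi(-t_0)\ge e^{-2t_0^2}$, a small cell of positive measure has measure $\Phi(-t)$ with $t\ge t_0$. The Gaussian isoperimetric inequality [Bor75] states that $\gamma(W_y^s)\ge\Phi(-t+s)$. Thus
$$\gamma(W_y^s\setminus W_y)\ge s'\varphi(t)\ge s't\,\Phi(-t)\ge s't_0\,\gamma(W_y).$$
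Summing over small cells and averaging over seeds gives $s't_0\le17\rho<2\le t_0^2$. So $s'=s$, and $st_0\le17\rho$ is the claim. ∎

## 3 Limits of replicable tools for linear spaces

In this section the data are i.i.d. and satisfy $\|x\|\le1$. Eaton et al. also allow equal-sized batches from several distributions. Our upper bounds use only independence, so they hold for the average of those distributions as well.

### 3.1 Replicable ridge regression

As in Theorem 3.1 of [EHK+25], the labels satisfy $|y|\le Y$ and the target is
$$\theta=\arg\min_w\ \mathbb E(w^\top x-y)^2+\lambda\|w\|^2,$$
with the promise $\|\theta\|\le B$. Comparing with $w=0$ shows that $\|\theta\|\le Y/\sqrt\lambda$, so larger values of $B$ add nothing.

**Theorem 3.1.** Let $\lambda\le1$, $B\le Y/\sqrt\lambda$ and $\varepsilon\le cB$. The sample complexity of $\rho$-replicably finding $\bar w$ with $\|\bar w-\theta\|\le\varepsilon$ is
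$$\Theta\!\left(\frac{d\,\min\{Y^2,\ \lambda d(B+Y)^2\}}{\lambda^2\varepsilon^2\rho^2}\right).$$
Without a promise on $\|\theta\|$, this is $\Theta(dY^2/(\lambda^2\varepsilon^2\rho^2))$.

The upper bound adds Gaussian noise to the empirical solution. In the lower bound, a frequent short input forces a large weight on one coordinate. Rare long inputs share that coordinate, so they have large residuals and pull $\theta$ in the direction of their unknown mean. The labels are a known function of the inputs, so the entire cost comes from the random design. The proof is in Appendix A.2.

### 3.2 Replicable uncentered covariance estimation

**Theorem 3.2.** Let $\varepsilon\le1/24$. The sample complexity of $\rho$-replicably finding $\bar\Sigma$ with $\|\bar\Sigma-\mathbb E[xx^\top]\|_F\le\varepsilon$ is
$$\Theta\!\left(\frac1{\rho^2}\min\left\{\frac{d^2}{\varepsilon^2},\ \frac d{\varepsilon^4}\right\}\right).$$

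The rate changes at $\varepsilon\approx d^{-1/2}$. A covariance of trace at most one is $\varepsilon$-close to a matrix of rank $\varepsilon^{-2}$, so about $d\min\{d,\varepsilon^{-2}\}$ parameters matter. The lower bound plants that many coin biases in an off-diagonal block. The upper bound uses the projection mechanism of [NTZ13]. The proof is in Appendix A.3.

## 4 Limits of replicable optimism

Both tools need at least a factor of $d$. One might hope to avoid it by computing the exploration bonus without estimating a matrix. We now determine when this is possible.

### 4.1 Replicable exploration bonuses

Fix a policy $\pi$ in an MDP of effective dimension at most $k$, and let $\Lambda_h=\Sigma_h(\pi)+\lambda I$. The elliptical bonus $\|\phi\|_{\Lambda_h^{-1}}$ is useful for two reasons. After scaling, it bounds the regression error at every point. Its mean square on the data is also at most $k$. We ask only for relaxations of these two properties.

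**Definition 4.1.** An algorithm computes a $(K,\eta)$-bonus if it outputs functions $b_h:\mathcal S\times\mathcal A\to[0,\infty]$ and there is an event $\mathcal E$ of probability at least $9/10$ such that:

- *Optimism.* For each fixed $(h,s,a)$, we have $\Pr[\mathcal E\text{ and }b_h(s,a)<\|\phi(s,a)\|_{\Lambda_h^{-1}}]\le\eta$.
- *Tightness.* On $\mathcal E$, we have $\frac1H\sum_h\mathbb E_\pi[b_h(s_h,a_h)^2]\le Kk$.

A bonus that is optimistic at all points simultaneously on $\mathcal E$ has $\eta=0$.

**Theorem 4.1.** Let $3\le k\le d$, $K\ge1$, $Kk\lambda\le c$ and $0\le\eta\le c$. Put $\ell=\min\{d,\log(1/\eta)\}$.

(a) Any $\rho$-replicable algorithm that computes a $(K,\eta)$-bonus in all linear MDPs of effective dimension at most $k$ needs $\Omega\big(Hk\ell/(K^2\lambda\rho^2)\big)$ episodes. This holds even with a single action.

(b) If $K\ge4$ and $H\le e^d$, then $O\big(Hk\ell/(K\lambda\rho^2)\big)$ episodes of $\pi$ suffice.

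For constant $K\ge4$ the bounds match. Without replicability, the matrix Chernoff bound gives a $(4,0)$-bonus from $O(\log(dH)/\lambda)$ episodes. Note also that $\log(1/\eta)$ *multiplies* $\rho^{-2}$. In many other replicable problems, the failure probability costs only an additive term [BBE+26].

For the lower bound, the states form $\Theta(k)$ clusters with hidden centers at each step. The region where the bonus is small must contain most of a cluster. It must also exclude almost all points drawn around an independent center. A fixed region does both for only an $e^{-\Omega(\ell)}$ fraction of centers, so Lemma 2.2 applies with $\kappa=\Omega(Hk\ell)$. For the upper bound, we release $O(\ell)$ Gaussian vectors with covariance $\Lambda_h^{-1}$ in place of the matrix. The proof is in Appendix B.1.

R-LSVI-UCB estimates $\Sigma_h(\pi)$ to error below $\lambda/2$. After rescaling, its first round thus yields a $(3,0)$-bonus with $k=d$. At its regularizer $\lambda\asymp\varepsilon^2/(H^2d^2)$, that round alone needs $\Omega(d^4H^3/(\varepsilon^2\rho^2))$ episodes, whichever replicable subroutine is used.

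### 4.2 Replicable optimistic value functions

Definition 4.1 still refers to the elliptical norm. The next definition refers only to values.

**Definition 4.2.** An $\varepsilon$-certificate is a function $\bar Q$ such that $\bar Q\ge Q_1^*-\varepsilon$ everywhere and $\mathbb E_{s\sim q}\max_a\bar Q(s,a)\le V^*(q)+\varepsilon$.

The analysis of R-LSVI-UCB establishes these two properties for its Q-estimates, averaged over rounds. The same pattern appears in other analyses based on pointwise optimism.

**Theorem 4.2.** Let $\lambda\le1$. Consider linear MDPs with $H=2$, one action, scale $4$ and effective dimension at most $2$. Any $\rho$-replicable algorithm that outputs a $\frac1{100}$-certificate on this class needs $\Omega(\lambda d/\rho)$ episodes.

With few episodes, an algorithm cannot exclude that the value rises in a random direction away from the data. The region where its certificate is small must then be narrow in many directions. This makes the region exponentially small, so it reveals where the data lie. The proof is in Appendix B.2. For a small constant $\lambda$, one episode suffices on the hard instances if replicability is dropped.

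### 4.3 Replicable RL without the ambient dimension

The cheap regime of Theorem 4.1 suggests giving up simultaneous optimism. Algorithm 1 keeps the batches of R-LSVI-UCB. It replaces both rounded estimates with a few sampled weight vectors and takes their maximum, an exploration rule due to Ishfaq et al. [ICN+21].

> **Algorithm 1: R-LSVI with sampled weights**
>
> **Input:** $T\ge2$, $k\ge1$, $B$, $\rho$, and independent shared seeds $r_{t,h}$.
>
> Set $\lambda=1/T$, $\beta=BH\sqrt\lambda$, $J=\lceil7\log T\rceil$ and $M=\lceil400JkT^2H^2/\rho^2\rceil$.
>
> For $t=1,\dots,T$:
>
> 1. Set $V_{H+1}=0$. For $h=H,\dots,1$:
>    - From every earlier episode, form $x=\phi(s_h,a_h)$ and $y=R_h(s_h,a_h)+V_{h+1}(s_{h+1})$.
>    - Set $\widehat\Lambda=\lambda I+\frac1{MT}\sum xx^\top$ and $\widehat\theta=\widehat\Lambda^{-1}\frac1{MT}\sum xy$.
>    - Draw $(w_1,\dots,w_J)=\mathrm{Samp}\big(\mathcal N(\widehat\theta,\beta^2\widehat\Lambda^{-1})^{\otimes J};r_{t,h}\big)$.
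>    - Let $Q_h$ be $\max_j\langle w_j,\phi\rangle$ clipped to $[0,H-h+1]$, and let $V_h=\max_aQ_h(\cdot,a)$.
> 2. Let $\pi^t$ be greedy for $(Q_h)$, with fixed tie-breaking. Collect $M$ episodes of $\pi^t$.
>
> **Return** $\pi^1,\dots,\pi^T$.

**Theorem 4.3.** Consider linear MDPs with scale $B$ and effective dimension at most $k$ at $\lambda=1/T$. Put $L=\log(2T)+\min\{d,\log|\mathcal A|\}$. Algorithm 1 is $\rho$-replicable and uses $O(kH^2T^3\log T/\rho^2)$ episodes. With probability $9/10$,
$$\frac1T\sum_t\big(V^*(q)-V^{\pi^t}(q)\big)\le CBH^2\sqrt{\frac{kL\log(2T)}T}.$$

Take $H=k=2$, $B=4$, a bounded number of actions and a large constant $T$. On this class, a $\frac1{100}$-optimal mixture of policies costs $O(\rho^{-2})$ episodes, while a $\frac1{100}$-certificate costs $\Omega(d/\rho)$. The gap is unbounded as $d$ grows.

In the setting of [EHK+25], with any number of actions, the theorem gives $\tilde O(d^{10}H^{14}/(\varepsilon^6\rho^2))$ episodes. Their bound is $\tilde O(d^{56}H^{62}/(\varepsilon^{44}\rho^2))$.

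The delicate point in the proof is that the policy can steer toward states where the sampled noise happens to be large. A union bound over states would bring back $d$. We instead show that no policy reaches those states often. The proof is in Appendix B.3.

### 4.4 Limitations

Our upper bounds use correlated sampling, and we do not claim that they run in polynomial time. The algorithms of [EHK+25] do. Our lower bounds hold regardless of running time.

We fix the success probability, and Theorem 4.1 leaves a factor $K$ open when $K$ is large. Theorems 4.2 and 4.3 establish a separation, but we do not claim that either is tight. In particular, we do not determine the minimax cost of replicable policy learning.

## 5 Related work

**Replicability.** Hopkins et al. [HIK+24] related replicable mean estimation to isoperimetric tilings. Hopkins et al. [HLYY25] proved nearly tight bounds for estimating many coin biases and used them for tabular RL. Lemma A.1 is a logarithm-free bound of that kind. What Section 3 adds to it is the two embeddings and the resulting rates. The upper bounds there follow the standard Gaussian noise recipe [BGH+23].

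Recent work proves lower bounds for replicable Gaussian PCA [DPI26] and studies the cost of replicable bandits [DB26]. Regression with a design shared by both runs appears in [EKK+23]. We know of no earlier lower bound for replicable bonuses or optimistic value functions in linear MDPs.

**Differential privacy.** Private covariance estimation for bounded vectors has a similar change of rate. See [NTZ13] for the mechanism and [Nar23, LT25] for related lower bounds. Releasing Gaussian draws in place of a covariance matrix is an idea from this literature [AKT+23].

**Linear function approximation in RL.** Elliptical bonuses for linear MDPs come from [JYWJ20], and kernel versions from [YJW+20]. Randomized value functions are analyzed in [ZBB+20, ICN+21]. Ash et al. [AZG+22] approximate elliptical bonuses by random ensembles to save computation. Our results show that, under replicability, ensembles also save samples.

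## 6 Conclusion and future work

We found the optimal sample complexity of the three components of R-LSVI-UCB. In the form that algorithm uses them, each must pay for the ambient dimension. Replicable policy learning can avoid this cost by being optimistic only with high probability at each point.

Two questions remain. The first is the exact dependence on the slack $K$ in Theorem 4.1. The second is the optimal cost of a certificate as a function of $k$, $\varepsilon$ and $\rho$.

## A Proofs of Section 3

### A.1 Coins and perturbations

**Lemma A.1.** Let $U\in[-1,1]^{k_0\times m}$ be unknown, with $k_0m\ge8$. Let $0<a\le1/2$ and $0<p\le1$. With probability $p$, a sample is a pair $(i,v)$, where $i$ is uniform in $[k_0]$ and $v\in\{\pm m^{-1/2}\}^m$ has independent coordinates and mean $aU_i/\sqrt m$. Otherwise the sample comes from a fixed distribution. Estimating $U$ to Frobenius error $\sqrt{k_0m}/6$, $\rho$-replicably, takes $\Omega(k_0^2m/(pa^2\rho^2))$ samples.

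*Proof.* Write $U=2\Phi(g)-1$ entrywise. This map is 1-Lipschitz and sends $\gamma$ to the uniform distribution on the cube. Two $\pm1$ coins with means $u,u'\in[-\frac12,\frac12]$ have squared Hellinger distance at most $(u-u')^2$. So we may take $\tau^2=pa^2/k_0$.

Let $D=k_0m$. A ball of radius $\sqrt D/6$ has volume at most $(\sqrt{2\pi e}/6)^D$. It therefore covers at most a fraction $(\sqrt{2\pi e}/12)^D\le e^{-D}$ of the cube. Apply Lemma 2.2 with $\kappa=D$. ∎

For the upper bounds, let $(x_i,y_i)_{i\le n}$ be independent with $\|x_i\|\le1$, and let $(x,y)$ follow their average law. Put $\Lambda=\mathbb E[xx^\top]+\lambda I$ and $\theta=\Lambda^{-1}\mathbb E[xy]$. Let $\widehat\Lambda,\widehat\theta$ be the empirical versions, and define
$$F=\Lambda^{-1/2}(\widehat\Lambda-\Lambda)\Lambda^{-1/2},\qquad \zeta=\frac1n\sum_ix_i(y_i-x_i^\top\theta)-\lambda\theta.$$
Both have mean zero, and $\widehat\theta-\theta=\widehat\Lambda^{-1}\zeta$.

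**Lemma A.2.** Suppose $\mathbb E[xx^\top]$ has effective dimension at most $k$. For every matrix $A\succeq0$,
$$\mathbb E\|F\|_F^2\le\frac k{\lambda n},\qquad \mathbb E\|\zeta\|_A^2\le\frac1n\mathbb E\big[\|x\|_A^2(y-x^\top\theta)^2\big].$$
For every $\beta>0$ and integer $J\ge1$,
$$\mathrm{TV}\Big(\mathcal N(\widehat\theta,\beta^2\widehat\Lambda^{-1})^{\otimes J},\ \mathcal N(\theta,\beta^2\Lambda^{-1})^{\otimes J}\Big)\le2\sqrt J\,\big(\|F\|_F+\|\zeta\|_{\Lambda^{-1}}/\beta\big).\tag{1}$$

*Proof.* Variances of independent terms add, and each is at most the corresponding second moment. This gives the first two bounds, using $\mathbb E\|x\|_{\Lambda^{-1}}^4\le\lambda^{-1}\mathbb E\|x\|_{\Lambda^{-1}}^2\le k/\lambda$.

Inequality (1) is trivial if $\|F\|_F>1/2$. Otherwise $\widehat\Lambda\succeq\Lambda/2$, and the KL divergence of the population law relative to the empirical law is
$$\frac J2\Big(\operatorname{tr}F-\log\det(I+F)+\|\zeta\|^2_{\widehat\Lambda^{-1}}/\beta^2\Big)\le\frac J2\Big(\|F\|_F^2+2\|\zeta\|^2_{\Lambda^{-1}}/\beta^2\Big).$$
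Pinsker's inequality gives (1). ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** Output $\mathrm{Samp}(\mathcal N(\widehat\theta,\sigma^2I);r)$ with $\sigma=\varepsilon/(5\sqrt d)$. By Markov's inequality, the ideal output is within $\varepsilon$ of $\theta$ with probability $24/25$. The total variation distance to the ideal law is at most $\|\widehat\theta-\theta\|/(2\sigma)$. We bound its expectation in two ways.

First, comparison with $w=0$ gives $\mathbb E(y-x^\top\theta)^2\le Y^2$. By Lemma A.2,
$$\mathbb E\|\widehat\theta-\theta\|\le\mathbb E\|\zeta\|/\lambda\le Y/(\lambda\sqrt n).$$
So $n\ge CdY^2/(\lambda^2\varepsilon^2\rho^2)$ suffices.

Second, suppose $n\ge Cd^2(B+Y)^2/(\lambda\varepsilon^2\rho^2)$. Since $\varepsilon\le B$, we have $\Pr[\|F\|_F>1/2]\le4d/(\lambda n)\le\rho/8$. Outside this event, $\|\widehat\theta-\theta\|^2\le2\|\zeta\|_{\Lambda^{-1}}^2/\lambda$. Lemma A.2 gives $\mathbb E\|\zeta\|^2_{\Lambda^{-1}}\le d(B+Y)^2/n$. The expected total variation distance is again at most $\rho/4$.

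**Lower bound.** Rescale so that $Y=1$. Let $m=d-1$ and set
$$t=\frac1{1+B},\quad p=\frac{\min\{\lambda m,t^2\}}{100},\quad \alpha_0=\frac B{10},\quad R=\frac1{\sqrt2}+\frac{\alpha_0}2,\quad a=\frac{8\varepsilon\lambda}{pR}.$$
Since $1+B\le2/\sqrt\lambda$, we have $\lambda\le4t^2$ and $p\ge\lambda/400$. Since $R\ge(1+B)/20$,
$$pR^2\ge c\min\{\lambda d(1+B)^2,1\}\ge c\lambda B^2.\tag{2}$$
Hence $pa^2/\lambda=64\varepsilon^2\lambda/(pR^2)\le C\varepsilon^2/B^2\le1/1600$. In particular, $a\le1/2$.

Draw $v$ as in Lemma A.1 with $k_0=1$. Its mean is $\bar v=aU/\sqrt m$, so $\|\bar v\|\le a$. Define
$$(x,y)=\begin{cases}\big((1,v)/\sqrt2,\ -1\big)&\text{with probability }p,\\ \big((t,0),\ y_0\big)&\text{with probability }1/2,\\ (0,0)&\text{otherwise.}\end{cases}$$
Here $y_0$ solves $ty_0/2-p/\sqrt2=(\lambda+p/2+t^2/2)\alpha_0$. It satisfies $0\le y_0\le t(0.02+0.91B)\le1$.

Write $\theta=(\alpha,w)$ and $\Gamma=\mathbb E[vv^\top]$, so that $\|\Gamma\|_{\rm op}\le1/m+a^2$. The normal equations are
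$$\Big(\lambda+\frac p2+\frac{t^2}2\Big)(\alpha-\alpha_0)=-\frac p2\bar v^\top w,\qquad \lambda w+pR\bar v=-\frac p2\Gamma w-\frac p2(\alpha-\alpha_0)\bar v.$$
The first gives $|\alpha-\alpha_0|\le a\|w\|$. The second then gives
$$\Big\|w+\frac{8\varepsilon U}{\sqrt m}\Big\|\le\frac1\lambda\Big(\frac p{2m}+pa^2\Big)\|w\|\le\frac{\|w\|}{100}.$$
Thus $\|w\|\le9\varepsilon$ and $\|\theta\|\le B/10+18\varepsilon\le B$, so the promise holds.

An $\varepsilon$-accurate estimate of $\theta$ now determines $U$ to error $1.09\sqrt m/8<\sqrt m/6$. Lemma A.1 gives
$$n\ge\frac{cm}{pa^2\rho^2}=\frac{cm\,pR^2}{64\lambda^2\varepsilon^2\rho^2},$$
and (2) finishes the proof. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Let $\Sigma=\mathbb E[xx^\top]$, and let $\widehat\Sigma$ be its empirical version. Then $\mathbb E\|\widehat\Sigma-\Sigma\|_F\le n^{-1/2}$. Use Lemma 2.1 to sample $\widehat\Sigma$ plus independent $\mathcal N(0,\sigma^2)$ noise in every entry, with $\sigma=2/(\rho\sqrt n)$. The expected total variation distance to the ideal law is at most $\rho/4$.

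Project the result onto the convex set of symmetric positive semidefinite matrices of trace at most one. This set contains $\Sigma$. Let $Z$ be the noise in the ideal output and let $E$ be the error after projection. The projection inequality gives $\|E\|_F^2\le\langle Z,E\rangle$. The nuclear norm of $E$ is at most $2$, so
$$\|E\|_F\le\min\Big\{\|Z\|_F,\ \sqrt{2\|Z\|_{\rm op}}\Big\}.$$
We have $\mathbb E\|Z\|_F\le\sigma d$ and $\mathbb E\|Z\|_{\rm op}\le2\sigma\sqrt d$. By Markov's inequality, either $\sigma\le c\varepsilon/d$ or $\sigma\le c\varepsilon^2/\sqrt d$ suffices. These are the two claimed rates.

**Lower bound.** Use Lemma A.1 with
$$p=1,\quad m=\lceil d/2\rceil,\quad k_0=\min\{\lfloor d/2\rfloor,\lfloor(24\varepsilon)^{-2}\rfloor\},\quad a=12\varepsilon\sqrt{k_0}\le1/2.$$
Let $x=(e_i,v)/\sqrt2$, padded with zeros. The off-diagonal block of $\Sigma$ is $aU/(2k_0\sqrt m)$. An $\varepsilon$-accurate estimate thus determines $U$ to error $2k_0\sqrt m\,\varepsilon/a=\sqrt{k_0m}/6$. Lemma A.1 gives $n\ge ck_0m/(\varepsilon^2\rho^2)$. ∎

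## B Proofs of Section 4

Both lower bounds use the same clusters. For $z,g\in\mathbb R^m$, define
$$v(z)=\frac{\sin z}{\sqrt m},\qquad N_g=\mathcal N(g,\sigma^2I),\qquad \bar v_g=\mathbb E_{z\sim N_g}v(z)=e^{-\sigma^2/2}v(g),$$
where the sine acts entrywise. Under $N_g$, the coordinates of $v(z)$ are independent, each with variance at most $\sigma^2/m$. Also $\mathrm{Hel}(N_g,N_{g'})^2\le\|g-g'\|^2/(4\sigma^2)$.

Let $\nu=\mathcal N(0,(1+\sigma^2)I)$. Under $\nu$, each $\sin z_j$ is symmetric with second moment at least $(1-e^{-2})/2>0.43$. Since $\nu$ is the average of $N_g$ over $g\sim\gamma$, Markov's inequality gives, for every set $\mathcal K$,
$$\gamma\{g:N_g(\mathcal K)\ge1/2\}\le2\nu(\mathcal K).\tag{3}$$

### B.1 Proof of Theorem 4.1

**The hard MDPs.** Let $k_0=\lfloor k/3\rfloor$ and $m=d-1-k_0\ge d/2$. There is one action and all rewards are zero. The states are $\bot$ and the pairs $(i,z)\in[k_0]\times\mathbb R^m$, with features
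$$\phi(\bot)=\big(\tfrac1{\sqrt2},0,0\big),\qquad \phi(i,z)=\big(\tfrac1{\sqrt2},\tfrac12e_i,\tfrac12v(z)\big).$$

The parameter is $g=(g_{h,i})_{h\le H,\,i\le k_0}$, with each $g_{h,i}\in\mathbb R^m$. The states at different steps are independent. At step $h$, the state is $\bot$ with probability $1-p$. Otherwise $i$ is uniform and $z\sim N_{g_{h,i}}$. This is a linear MDP: the first coordinate of $\mu_h$ is $\sqrt2$ times the next state distribution, and the other coordinates vanish.

With an absolute constant $c_1$ fixed below, set
$$p=8Kk\lambda/c_1\le1,\qquad \sigma^2=c_1/(8K),\qquad\text{so that } p\sigma^2=k\lambda.$$
Condition on whether the state is $\bot$ and on $i$. This writes $\Sigma_h$ as a matrix of rank at most $k_0+1$ plus a positive semidefinite matrix of trace at most $p\sigma^2/4$. By Weyl's inequality, the effective dimension is at most $k_0+1+k/4\le k$.

One episode satisfies the Hellinger hypothesis of Lemma 2.2 with
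$$\tau^2=\frac p{4k_0\sigma^2}\le CK^2\lambda.\tag{4}$$

**Fresh points need a large bonus.** Fix $(h,i)$, and draw $g\sim\gamma$ and $z\sim\nu$ independently. We claim that
$$\Pr\big[\|\phi(i,z)\|_{\Lambda_h^{-1}}^2<c_1/\lambda\big]\le e^{-cd}.\tag{5}$$

Let $\bar V$ be the $k_0\times m$ matrix with rows $\bar v_{g_{h,j}}$. Its entries are independent, centered and bounded by $m^{-1/2}$, and $k_0\le m$. Hence $\|\bar V\|_{\rm op}\le C_0$ except with probability $2e^{-m}$, for an absolute constant $C_0$ [Ver18, Theorem 4.4.5].

Let $\Delta=v(z)-\bar v_{g_{h,i}}$. Given $g$, the quantity $\|\Delta\|^2$ is an average of $m$ independent variables in $[0,4]$, each with mean at least $0.43$. By Hoeffding's inequality, $\|\Delta\|^2\ge1/4$ except with probability $e^{-cm}$.

Consider the test vector $w=(0,-\bar V\Delta,\Delta)$. It is orthogonal to $\phi(\bot)$, and
$$\langle w,\phi(j,z')\rangle=\tfrac12\langle\Delta,\ v(z')-\bar v_{g_{h,j}}\rangle.$$
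On the two events above, it follows that
$$\langle w,\phi(i,z)\rangle=\frac{\|\Delta\|^2}2,\qquad w^\top\Sigma_hw\le\frac{p\sigma^2\|\Delta\|^2}{4m}\le\lambda\|\Delta\|^2,\qquad \|w\|^2\le(1+C_0^2)\|\Delta\|^2.$$
By Cauchy–Schwarz,
$$\|\phi(i,z)\|^2_{\Lambda_h^{-1}}\ge\frac{\langle w,\phi(i,z)\rangle^2}{w^\top\Lambda_hw}\ge\frac1{16(2+C_0^2)\lambda}.$$
This proves (5) with $c_1=1/(16(2+C_0^2))$.

**A bonus fits few parameters.** For an output $b$, define
$$\mathcal K_{h,i}=\{z:b_h(i,z)^2<c_1/\lambda\}.$$
Averages below are over the $Hk_0$ pairs $(h,i)$.

By (5) and Markov's inequality, there is a set of parameters $g$ of measure at least $0.99$ on which the average $\nu$-probability of the event in (5) is at most $100e^{-cd}$. Fix such a $g$, and put $\eta'=\eta+100e^{-cd}$. Integrating the optimism condition over $z\sim\nu$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\operatorname{avg}\nu(\mathcal K_{h,i})\big]\le\eta'.$$
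So, with probability at least $0.8$, the event $\mathcal E$ holds and $\operatorname{avg}\nu(\mathcal K_{h,i})\le10\eta'$. On $\mathcal E$, tightness gives
$$\operatorname{avg}N_{g_{h,i}}(\mathcal K_{h,i}^c)\le\frac{Kk\lambda}{c_1p}=\frac18.$$
When both bounds hold, each of the two conditions
$$\nu(\mathcal K_{h,i})\le40\eta',\qquad N_{g_{h,i}}(\mathcal K_{h,i})\ge1/2\tag{6}$$
holds for at least three quarters of the pairs.

Let $\mathrm{Val}(b)$ be the set of $g$ for which at least half of the pairs satisfy both conditions in (6). We have shown that $G\in\mathrm{Val}(b)$ with probability at least $0.99\cdot0.8>3/4$.

Now fix $b$. By (3), each pair satisfies (6) with probability at most $80\eta'$ over $g\sim\gamma$, and the pairs are independent. A union bound over subsets of pairs gives
$$\gamma(\mathrm{Val}(b))\le2^{Hk_0}(80\eta')^{Hk_0/2}=(320\eta')^{Hk_0/2}.$$
For small $\eta$ and large $d$, we may therefore take $\kappa\ge\max\{8,cHk\ell\}$. Lemma 2.2 and (4) prove part (a).

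**Upper bound.** First let $K=4$, and put $J=\lceil C\ell\rceil$. Estimate every $\Lambda_h$ from the same $n$ episodes. With one call to $\mathrm{Samp}$, draw independent vectors $w_{h,j}\sim\mathcal N(0,\widehat\Lambda_h^{-1})$ for $h\le H$ and $j\le J$. Output
$$b_h(s,a)^2=\frac2J\sum_{j}\langle w_{h,j},\phi(s,a)\rangle^2.$$
Inequality (1) applies to the block diagonal matrices formed from the $H$ steps, with $\zeta=0$. Together with the first bound of Lemma A.2, it shows that the expected total variation distance is at most $2\sqrt{JHk/(\lambda n)}$. So $n=O(Hk\ell/(\lambda\rho^2))$ gives replicability.

It remains to check the ideal output. The quantity $\frac1H\sum_h\mathbb E_\pi b_h^2$ has mean at most $2k$ and variance at most $8k/J$. It exceeds $4k$ with probability at most $2/J\le1/40$. For optimism there are two cases.

- Suppose $\ell=\log(1/\eta)$. At a fixed point, $b_h^2$ has the law of $(2\chi_J^2/J)\|\phi\|^2_{\Lambda_h^{-1}}$. Optimism fails there with probability at most $e^{-J/16}\le\eta$.
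- Suppose $\ell=d$. A standard Gaussian $J\times d$ matrix has least singular value at least $\sqrt J-\sqrt d-u$, except with probability $e^{-u^2/2}$. For $J\ge Cd$, this value is at least $\sqrt{J/2}$ except with probability $e^{-d}/40$. Since $H\le e^d$, optimism holds at all points and all steps except with probability $1/40$.

Let $\mathcal E$ be the event that the output is ideal and tight and, in the second case, optimistic everywhere. It has probability at least $9/10$.

For $K>4$, run this procedure with $\lambda'=K\lambda/4$ and multiply $b_h^2$ by $K/4$. The effective dimension at $\lambda'$ is still at most $k$, and $\frac K4(\Sigma_h+\lambda'I)^{-1}\succeq\Lambda_h^{-1}$. This proves part (b). ∎

### B.2 Proof of Theorem 4.2

**The hard MDPs.** Let $m=d-3$, $\sigma^2=\lambda\rho$ and $\varepsilon=1/100$. For $g\in\mathbb R^m$ and $\|u\|\le1$, define an MDP $\mathcal M_{g,u}$ as follows. The first state is $z\sim N_g$, with reward $0$ and feature $(1,v(z),0,0)/\sqrt2$. There are also two absorbing states: a good one with feature $e_{d-1}$ and reward $1$, and a bad one with feature $e_d$ and reward $0$. From $z$, the process moves to the good state with probability
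$$Q_1^*(z)=\tfrac12+\tfrac14\langle u,\ v(z)-\bar v_g\rangle,$$
and otherwise to the bad state.

This MDP is linear. Both atoms of $\mu_h$ have norm at most $3/2$, so it has scale $4$. The effective dimension is at most $1+\sigma^2/\lambda\le2$ at the first step, and at most $2$ at the second.

If $n>10^{-4}m/\sigma^2$, we are done, so assume otherwise. One episode of $\mathcal M_{g,u}$ has KL divergence at most
$$\tfrac14\mathbb E\langle u,v(z)-\bar v_g\rangle^2\le\frac{\sigma^2}{4m}$$
from one episode of $\mathcal M_{g,0}$. The two output laws are therefore within $0.01$ in total variation.

**The certificate is small on the data.** Run the algorithm on $\mathcal M_{g,0}$, and let $\mathcal K=\{z:\bar Q(z)\le\frac12+3\varepsilon\}$. With probability $0.9$, the function $\bar Q-\frac12+\varepsilon$ is nonnegative on $\mathbb R^m$ and has $N_g$-mean at most $2\varepsilon$. In that case $N_g(\mathcal K)\ge1/2$.

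**The set $\mathcal K$ is exponentially small.** Let $\mathcal U$ be the set of $u\in\{\pm m^{-1/2}\}^m$ for which $\bar Q\ge Q_1^*-\varepsilon$ holds everywhere in $\mathcal M_{g,u}$. Each $u$ belongs to $\mathcal U$ with probability at least $0.89$. Hence $\mathcal U$ has density at least $0.01$ in the cube, except with probability $0.11/0.99<0.12$. By the definitions,
$$\langle u,\ v(z)-\bar v_g\rangle\le16\varepsilon=0.16\qquad\text{for all }u\in\mathcal U,\ z\in\mathcal K.\tag{7}$$

Suppose $\mathcal U$ has density at least $0.01$, and draw $z\sim\nu$. The vector $u(z)=\operatorname{sign}(\sin z)/\sqrt m$ is uniform on the cube. Except with probability $e^{-cm}$, both of the following hold.

- We have $\langle u(z),v(z)-\bar v_g\rangle\ge0.3$. This follows from Hoeffding's inequality, because the mean is $\mathbb E|\sin z_1|\ge0.43$.
- Some $u\in\mathcal U$ differs from $u(z)$ in at most $m/1600$ coordinates. This follows from McDiarmid's inequality for the Hamming distance to $\mathcal U$.

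For this $u$ we have $\|u-u(z)\|\le0.05$, and so $\langle u,v(z)-\bar v_g\rangle\ge0.3-2\cdot0.05=0.2$. By (7), $z\notin\mathcal K$. Therefore $\nu(\mathcal K)\le e^{-cm}$.

**Conclusion.** Set $\mathrm{Val}(\bar Q)=\{g:N_g(\mathcal K)\ge1/2\}$ if $\nu(\mathcal K)\le e^{-cm}$, and let it be empty otherwise. By (3), its measure is at most $2e^{-cm}$. It contains the true parameter with probability at least $0.78$. Apply Lemma 2.2 to the family $\mathcal M_{g,0}$, with $\tau^2=1/(4\sigma^2)$. This gives $n\ge cm\sigma^2/\rho^2=c\lambda m/\rho$. ∎

For comparison, suppose $\lambda\le\varepsilon^2/100$ and a first state $z'$ is observed. With probability $0.9$ we have $\|v(z')-\bar v_g\|\le\varepsilon$. Then $\bar Q(z)=\frac12+\frac14\|v(z)-v(z')\|$, together with the known values at the absorbing states, is a non-replicable $\varepsilon$-certificate for every $u$.

### B.3 Proof of Theorem 4.3

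**The ideal run.** Consider the run that uses the same seeds but replaces empirical averages by expectations. It is a function of the seeds and the MDP. At stage $(t,h)$, let $w^*=\theta_h+\int V_{h+1}\,d\mu_h$. The ideal run uses
$$\Sigma=\frac1T\sum_{i<t}\Sigma_h(\pi^i),\qquad \Lambda=\Lambda_h^t=\Sigma+\lambda I,\qquad \theta=\Lambda^{-1}\Sigma w^*.$$
The matrix $\Sigma$ is dominated by the second moment of a mixture, so its effective dimension is at most $k$. Since $w^*-\theta=\lambda\Lambda^{-1}w^*$,
$$\|w^*-\theta\|_\Lambda\le\sqrt\lambda\,\|w^*\|\le\beta.\tag{8}$$

**Replicability.** Generate $M$ episodes from each ideal policy. Condition on the seeds used before stage $(t,h)$. Then $V_{h+1}$ is fixed, the episodes of earlier rounds are independent, and $r_{t,h}$ is independent of them. Pad their pairs $(x,y)$ with zeros to obtain $n=MT$ pairs, so that $\lambda n=M$.

Given $x$, the label has mean $x^\top w^*$ and variance at most $H^2$. Using (8) and $\|x\|_{\Lambda^{-1}}^2\le1/\lambda$,
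$$\mathbb E\big[\|x\|^2_{\Lambda^{-1}}(y-x^\top\theta)^2\big]\le H^2k+\beta^2/\lambda\le2k\beta^2/\lambda.$$
By Lemma A.2, the empirical and ideal sampling laws have expected total variation distance at most $5\sqrt{Jk/M}\le\rho/(4TH)$.

By Lemma 2.1 and a union bound, their samples agree at all $TH$ stages except with probability $\rho/2$. When they do, induction over the stages shows that Algorithm 1, fed these episodes, follows the ideal run. This proves replicability.

**Error decomposition.** It remains to analyze the ideal run. In round $t$, let $e_h=Q_h-\langle w^*,\phi\rangle$. The target $\langle w^*,\phi\rangle$ lies in the clipping interval, so $|e_h|\le H$. Telescoping and greediness of $\pi^t$ give
$$V^*(q)-V^{\pi^t}(q)\le\sum_h\mathbb E_{\pi^t}[e_h]-\sum_h\mathbb E_{\pi^*}[e_h].\tag{9}$$

Fix $(s,a)$. By (8), each $\langle w_j,\phi(s,a)\rangle$ is at least $\langle w^*,\phi(s,a)\rangle$ with probability at least $\Phi(-1)>0.15$. Thus $e_h(s,a)<0$ with probability at most $0.85^J\le\lambda$. The policy $\pi^*$ does not depend on the seeds, so the last term of (9) contributes at most $H^2\lambda$ in expectation.

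**States with large noise.** Let $\mathcal B$ be the set of states $s$ such that, for some $j$ and $a$,
$$\langle w_j-\theta,\phi(s,a)\rangle>C\sqrt L\,\beta\,\|\phi(s,a)\|_{\Lambda^{-1}}.$$
Each fixed state lies in $\mathcal B$ with probability at most $\lambda$. If $\log|\mathcal A|\le d$, this is a Gaussian union bound over $j$ and $a$. Otherwise it follows from Cauchy–Schwarz and the $\chi_d^2$ tail of $\|w_j-\theta\|_\Lambda^2/\beta^2$. By (8),
$$e_h(s,a)\le C\sqrt L\,\beta\,\|\phi(s,a)\|_{\Lambda^{-1}}+H\,\mathbf 1[s\in\mathcal B].\tag{10}$$

We claim that
$$\mathbb E\sup_\pi\Pr\nolimits_\pi[s_h\in\mathcal B]\le3B\sqrt{k\lambda}.\tag{11}$$
For $h=1$, the left side is at most $\lambda$. For $h>1$, let $f=\mu_{h-1}(\mathcal B)$. The scale bound for $V=H\mathbf 1_{\mathcal B}$ and for $V=0$ gives $\|f\|\le2B$. Also $\langle\phi,f\rangle\in[0,1]$, since it is a transition probability. Hence every fixed mixture $\pi$ satisfies
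$$\mathbb E\big[f^\top\Sigma_{h-1}(\pi)f\big]\le\mathbb E\Pr\nolimits_\pi[s_h\in\mathcal B]\le\lambda.$$

Following the Kiefer–Wolfowitz argument, let $\Sigma^\circ$ maximize $\log\det(\Sigma^\circ+\lambda I)$ over the closure of the convex set of matrices $\Sigma_{h-1}(\pi)$. Put $\Lambda^\circ=\Sigma^\circ+\lambda I$. The last display extends to $\Sigma^\circ$ by continuity. First-order optimality gives, for every $\pi$,
$$\operatorname{tr}\big((\Lambda^\circ)^{-1}\Sigma_{h-1}(\pi)\big)\le\operatorname{tr}\big((\Lambda^\circ)^{-1}\Sigma^\circ\big)\le k.$$
By Cauchy–Schwarz, $\Pr_\pi[s_h\in\mathcal B]\le\sqrt k\,\|f\|_{\Lambda^\circ}$ for all $\pi$ simultaneously. Since $\mathbb E\|f\|^2_{\Lambda^\circ}\le\lambda+4B^2\lambda$, claim (11) follows.

**Elliptical potential.** We have $\Lambda_h^{t+1}=\Lambda_h^t+\lambda\Sigma_h(\pi^t)$ and $\lambda\Sigma_h(\pi^t)\preceq\Lambda_h^t$. Using $x\le2\log(1+x)$ on $[0,1]$ and $\lambda=1/T$,
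$$\frac1T\sum_t\mathbb E_{\pi^t}\|\phi(s_h,a_h)\|^2_{(\Lambda_h^t)^{-1}}\le2\log\det(\Lambda_h^{T+1}/\lambda)\le2k\big(1+\log(1+T)\big).\tag{12}$$
The last step applies $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ to the eigenvalues of $\Lambda_h^{T+1}/\lambda-I$, which are at most $T$.

Combining (9)–(12) with Jensen's inequality, the expected average suboptimality of the ideal run is at most
$$H^2\lambda+3BH^2\sqrt{k\lambda}+CH\beta\sqrt{kL\log(2T)}\le CBH^2\sqrt{\frac{kL\log(2T)}T}.$$
Suboptimality is nonnegative, so Markov's inequality gives this bound, with a larger constant, with probability $19/20$. The real run equals the ideal run with probability at least $19/20$. The number of episodes is $MT=O(kH^2T^3\log T/\rho^2)$. ∎
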